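# Expected Coverage Time from Recovery Sets: A Proof by Marking One Hyperedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperedges of a finite covering hypergraph are drawn independently and uniformly until every vertex is covered. The central theorem of Grunbaum and Yaakobi expresses the expected number of draws through the number of covering subfamilies of each size. We prove this theorem in full by computing one probability in two ways: the probability that a prescribed set of hyperedges is exactly what precedes the first appearance of a marked one. The proof needs no inclusion–exclusion, generating function, integral or waiting-time distribution. Combined with inclusion–exclusion, the same argument gives single-sum formulas for covering $n$ positions by uniformly drawn windows of length $\ell<n$, on a line or on a cycle.

## I. Introduction

In a coverage problem, each draw reveals a subset of a finite collection of items, and one asks how long it takes on average to see every item. Revealing one item at a time gives the coupon collector's problem. Revealing a run of consecutive items gives a model of shotgun DNA sequencing.

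Grunbaum and Yaakobi [1] base their exact calculations for such models on one theorem, restated as Theorem 1 below. Under uniform sampling, it reduces the expected coverage time to counting *recovery sets*, the families of possible draws that together contain all items.

We know of three proofs of this formula.

- The proof in [1] follows Gruica, Bar-Lev, Ravagnani and Yaakobi [2, Lemma 1]. It uses inclusion–exclusion, geometric series and an alternating binomial identity.
- Cao and Kiah [3, Corollary 4] use exponential generating functions, the Laplace–Borel transform and a beta integral.
- Wild, Janson, Wagner and Laurie [4, Theorem 4.1] had already obtained the formula in the language of transversals. Theirs is the simplest of the three proofs and the closest to ours. It combines the uniformly random order in which new coupons appear with an analysis of the times at which they appear.

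We show that the analysis of the times is unnecessary. After one hyperedge is marked, each weight in the formula is read off from the order alone.

The ingredients are classical. The random order is used in [4]. The probability that a given set precedes a marked element is the weight in the Shapley value [5]. Writing an exit probability as an expected number of visits times a transition probability is standard for absorbing Markov chains [6]. Our contribution is to combine these into a shorter proof.

Section II fixes the notation. Section III proves the main theorem and does not depend on the later sections. Sections IV and V apply the argument to the two window models of [1], and Section VI discusses its limits.

## II. Definitions, Notation and Problems

Write $[n]=\{0,\dots,n-1\}$, $[i,j]=\{i,\dots,j\}$ and $H_n=\sum_{k=1}^n 1/k$, with $H_0=0$. The falling and rising factorials are
$$x^{\underline{k}}=x(x-1)\cdots(x-k+1),\qquad x^{\overline{k}}=x(x+1)\cdots(x+k-1),$$
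and both equal $1$ when $k=0$.

**Definition 1.** A *coverage model* is a hypergraph $\mathcal H=(V,\mathcal A)$, where $V$ is finite and nonempty and the $N$ hyperedges in $\mathcal A$ have union $V$. The draws $X_1,X_2,\dots$ are independent and uniform on $\mathcal A$. Put $S_t=\{X_1,\dots,X_t\}$, with $S_0=\emptyset$.

A set $R\subseteq\mathcal A$ is a *recovery set* if its union is $V$. The *coverage time* $T_{\mathcal H}$ is the least $t$ for which $S_t$ is a recovery set. Let $\alpha(s)$ be the number of recovery sets of size $s$, and let $M$ be the largest size of a non-recovery set. Thus $0\le M\le N-1$.

The next two problems are from [1]. In both, $n>\ell\ge1$ and $V=[n]$.

**Problem 1 (Windows).** The hyperedges are the intervals $[i,i+\ell-1]$ with $0\le i\le n-\ell$. Find the expectation of the coverage time $T_{n,\ell}$.

**Problem 2 (Cyclic windows).** The hyperedges are the intervals $[i,i+\ell-1]$ taken modulo $n$, with $i\in[n]$. Find the expectation of the coverage time $T^{\circlearrowright}_{n,\ell}$.

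## III. The General Formula via a Marked Hyperedge

### A. The Theorem and Its Proof

**Theorem 1** ([1, Theorem 1]). *For every coverage model $\mathcal H$,*
$$\mathbb E[T_{\mathcal H}]=N\,(H_N-H_{N-M-1})-\sum_{s=0}^{M}\frac{\alpha(s)}{\binom{N-1}{s}}.$$

*Proof.* Almost surely every hyperedge is drawn, and by symmetry all $N!$ orders of first appearance are equally likely.

Let $R$ be a non-recovery set of size $s$, and mark a hyperedge $e\notin R$. Consider the event that the hyperedges seen before the first $e$ are exactly those of $R$. It holds for $s!\,(N-1-s)!$ of the orders. It is also the disjoint union, over $t\ge0$, of the events $\{S_t=R,\ X_{t+1}=e\}$, each of probability $\Pr[S_t=R]/N$. Therefore
$$\sum_{t\ge0}\Pr[S_t=R]=N\cdot\frac{s!\,(N-1-s)!}{N!}=\frac1{\binom{N-1}{s}}.\tag{1}$$

Now $T_{\mathcal H}$ is the number of times $t\ge0$ at which $S_t$ is a non-recovery set. Summing (1) over these sets gives
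$$\mathbb E[T_{\mathcal H}]=\sum_{s=0}^{M}\frac{\binom Ns-\alpha(s)}{\binom{N-1}{s}}.$$
This is the stated formula, since $\binom Ns\big/\binom{N-1}s=N/(N-s)$. ∎

**Example 1.** Take Problem 2 with $n=4$ and $\ell=2$. The non-recovery sets are the empty set, the four single windows and the four pairs of overlapping windows. By (1), the expected coverage time is $1+\frac43+\frac43=\frac{11}3$.

**Remark 1.** The proof in [4] starts from the same uniform order and then takes three further steps:

1. It observes that the times of first appearance are independent of that order.
2. It finds the mean time needed to see $k$ distinct coupons from geometric waiting times.
3. It averages over the value of $k$ at completion and sums by parts.

The third step could be shortened with tail sums, but the first two carry that argument. Here all three are replaced by the fact that the next draw equals $e$ with probability $1/N$, whatever came before.

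### B. Prescribing Only Some of the Hyperedges

For a family $\mathcal G$ of proper subsets of $\mathcal A$, let
$$D(\mathcal G)=\sum_{t\ge0}\Pr[S_t\in\mathcal G]$$
be the expected time spent in $\mathcal G$. The proof of (1) applies to every proper subset $R$, so $D$ is a finite measure. In particular, it obeys inclusion–exclusion and the union bound. The expected coverage time is the $D$-measure of the family of non-recovery sets.

For the applications, we need a version of (1) in which some hyperedges are unconstrained.

**Lemma 1.** *Let $P,Q\subseteq\mathcal A$ be disjoint, with $|P|=a\ge0$ and $|Q|=b\ge1$. Then*
$$D\big(\{R: P\subseteq R,\ Q\cap R=\emptyset\}\big)=\frac{N\,a!}{b^{\overline{a+1}}}.$$

*Proof.* Mark $e\in Q$. Consider the event that, among $P\cup Q$, the members of $P$ appear first and $e$ appears next. Its probability is $a!\,(b-1)!/(a+b)!=a!/b^{\overline{a+1}}$. It is also the disjoint union, over $t\ge0$, of the events $\{P\subseteq S_t,\ Q\cap S_t=\emptyset,\ X_{t+1}=e\}$. So its probability is $1/N$ times the left-hand side. ∎

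## IV. Problem 1: Windows on a Line

Here $N=n-\ell+1\ge2$, and we identify each window with its starting point in $[N]$. We apply inclusion–exclusion to the gaps between drawn windows, a method that goes back to Stevens [7] for arcs on a circle.

We use one elementary count. A row of $r\ge j\ell$ positions holds $j$ disjoint blocks of $\ell+1$ consecutive positions in
$$\binom{r-j\ell}{j}\tag{2}$$
ways. To see this, contract each block to a single position.

### A. A Single-Sum Solution

**Theorem 2.** *Let $n>\ell\ge1$ and $J=\lfloor (n-\ell)/(\ell+1)\rfloor$. Then*
$$\mathbb E[T_{n,\ell}]=\tfrac32(n-\ell+1)+\sum_{j=1}^{J}(-1)^{j-1}\sigma_j,\tag{3}$$
*where*
$$\sigma_j=(n-\ell+1)(j+1)\big((j+2)n-(3j+2)\ell\big)\,\frac{\big(n-(j+1)\ell-1\big)^{\underline{j-1}}}{(j\ell)^{\overline{j+3}}}.$$

*Proof.* Every recovery set contains both end windows, $0$ and $N-1$. By Lemma 1, the sets omitting $0$ have measure $N$, and those containing $0$ but omitting $N-1$ have measure $N/2$. This gives the first term of (3).

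For $0\le i\le N-2-\ell$, let $\mathcal G_i$ consist of the sets that contain $0$, $N-1$ and $i$, but none of $i+1,\dots,i+\ell$. A set containing both end windows fails to cover exactly when two consecutive members differ by more than $\ell$, that is, when it lies in some $\mathcal G_i$. Hence
$$\mathbb E[T_{n,\ell}]=\tfrac32N+D\Big(\bigcup_i\mathcal G_i\Big).\tag{4}$$
It remains to show that the measures of the $j$-fold intersections of the $\mathcal G_i$ add up to $\sigma_j$ for $j\le J$, and to $0$ for $j>J$.

An intersection of $j$ of these families is empty unless their blocks $[i,i+\ell]\subseteq[0,N-2]$ are disjoint. Disjointness forces $j\le J$. For disjoint blocks, the intersection has the form in Lemma 1: $P$ consists of the two end windows and the first position of each block, and $Q$ consists of the other $j\ell$ block positions.

Put $m=N-2-j\ell=n-(j+1)\ell-1$. By (2), there are two cases.

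- In $\binom m{j-1}$ placements one block starts at $0$, and $|P|=j+1$.
- In $\binom mj$ placements no block starts at $0$, and $|P|=j+2$.

By Lemma 1, the total measure is
$$N\left[\binom m{j-1}\frac{(j+1)!}{(j\ell)^{\overline{j+2}}}+\binom mj\frac{(j+2)!}{(j\ell)^{\overline{j+3}}}\right]
=\frac{N(j+1)\,m^{\underline{j-1}}}{(j\ell)^{\overline{j+3}}}\Big[j(j\ell+j+2)+(j+2)(m-j+1)\Big].$$
The last bracket equals $(j+2)n-(3j+2)\ell$, so the total is $\sigma_j$. ∎

**Remark 2.** Evaluating the same intersections with (1) gives the double sum of [1, Theorem 2]. A set of size $s$ containing both end windows corresponds to $s-1$ positive differences with sum $n-\ell$. Choose $j$ differences that are to exceed $\ell$, and subtract $\ell$ from each. Counting the resulting compositions gives
$$\sigma_j=\sum_{s=j+1}^{n-\ell-j\ell+1}\binom{s-1}{j}\frac{\binom{n-\ell-j\ell-1}{s-2}}{\binom{n-\ell}{s}}.$$
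This range of $s$ is empty for $j>J$, and $J\le\lceil n/\ell\rceil-2$. Substitution into (3) therefore yields exactly the expression in [1].

### B. Long Windows

The next statement contains Theorems 3–5 of [1] for $\ell<n$. It requires neither the layered Markov chain nor the estimate of the double sum used there.

**Corollary 1.** *Let $n>\ell\ge1$ and $\Delta=\mathbb E[T_{n,\ell}]-\frac32(n-\ell+1)$. If $n\le2\ell$, then $\Delta=0$. If $n>2\ell$, then*
$$0\le\Delta\le\frac{(n-\ell+1)(6n-10\ell)}{\ell(\ell+1)(\ell+2)(\ell+3)},$$
*with equality on the right when $n\le3\ell+1$. In particular, $0\le\Delta\le6c^4/n^2$ whenever $c>1$ and $n/c\le\ell<n$.*

*Proof.* We have $J=0$ for $n\le2\ell$, and $J=1$ for $2\ell<n\le3\ell+1$. The displayed fraction is $\sigma_1$, so the equalities follow from (3). For $n>2\ell$, the union bound in (4) gives $0\le\Delta\le\sigma_1$. Finally, $\sigma_1\le6n^2/\ell^4$. ∎

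## V. Problem 2: Windows on a Cycle

Now $N=n$, and windows are identified with their starting points modulo $n$. The expectation is given as a double sum in [1, Theorem 6]. Lemma 1 gives a single sum directly.

**Theorem 3.** *For $n>\ell\ge1$,*
$$\mathbb E[T^{\circlearrowright}_{n,\ell}]=1+n^2\sum_{j=1}^{\lfloor n/(\ell+1)\rfloor}(-1)^{j-1}\,\frac{(n-j\ell-1)^{\underline{j-1}}}{(j\ell)^{\overline{j+1}}}.$$

*Proof.* The empty set has measure $1$. For $i\in[n]$, let $\mathcal G_i$ consist of the sets that contain $i$ but none of $i+1,\dots,i+\ell$. A nonempty set fails to cover exactly when it lies in some $\mathcal G_i$.

An intersection of $j$ of these families is empty unless their cyclic blocks $[i,i+\ell]$ are disjoint, which forces $j\le n/(\ell+1)$. For disjoint blocks, Lemma 1 with $a=j$ and $b=j\ell$ gives the intersection measure $n\,j!/(j\ell)^{\overline{j+1}}$.

To count the placements, put down one distinguished block in $n$ ways, and apply (2) to the other $j-1$ blocks in the remaining row of $n-\ell-1$ positions. Each placement arises $j$ times, so there are $\frac nj\binom{n-j\ell-1}{j-1}$ placements. Multiplying this count by the measure and applying inclusion–exclusion proves the formula. ∎

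For $n=4$ and $\ell=2$, the formula gives $1+\frac{16}{6}=\frac{11}3$, as in Example 1.

**Remark 3.** For arcs of length $x\in(0,1)$ on a circle of unit circumference, the expected coverage time is
$$1+\sum_{j=1}^{\lfloor1/x\rfloor}(-1)^{j-1}\frac{(1-jx)^{j-1}}{(jx)^{j+1}};$$
see [8] and [1, Section II]. Theorem 3 is the analogue with factorial powers in place of ordinary powers. Discrete circle covering has an earlier literature, including [9], and we make no priority claim for the formulas in Theorems 2 and 3.

## VI. Future Work

Half of the proof of Theorem 1 survives nonuniform sampling. If $e\notin R$ is drawn with probability $p_e>0$, then the expected time spent at $R$ is $1/p_e$ times the probability that exactly $R$ precedes the first $e$. The order of first appearance is no longer uniform, so this probability is no longer a ratio of factorials. It would be useful to identify weighted models in which it stays simple, as an alternative to the integral formulas of [3].

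The argument given here does not address the batch-sampling bounds or the monotonicity conjectures of [1].
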